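\documentclass[3p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\K}{\mathcal K}
\newcommand{\I}{\mathcal I}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\step}[1]{\par\medskip\noindent\underline{\textbf{#1}}\ }

\begin{document}
\begin{frontmatter}

\title{Almost Sure Stabilization of Linear Systems with Time-Varying Input and Measurement Delays via Guessed Prediction Horizons: An Entropy--Rotation Bound and a Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The prediction horizon of a time-varying input delay depends on the future of that delay. We ask how much must be known about the horizon when the input and measurement delays lie in a given family and only their past is reported, by time stamps. The delays are bounded, order preserving and of bounded rate. The plant is linear, noise free, controllable and observable, with spectral abscissa $\alpha>0$. We construct a randomized output feedback whose almost sure growth rate is at most $\alpha-(\I-c)/\rho$. Here $\rho$ is the rotation number of the round-trip map padded by a guard time, $\I=\int_0^1e^{-\rho h(\epsilon)}d\epsilon/\epsilon$, and $h(\epsilon)$ is the entropy rate of the horizons at resolution $\epsilon$. For a fixed spread of horizons, $c$ does not depend on the delay length, apart from a logarithmic term for Jordan blocks. If $\alpha$ is an eigenvalue, the bound is worst-case optimal among causal controllers, up to $c$ and the guard time. This holds near every periodic delay pair and for every entropy profile with a whole number of bits per round trip. We also obtain two thresholds. First, for real or complex dominant eigenvalues, the largest tolerable horizon error is $e^{-(1+o(1))\alpha\rho}$ as a periodic delay pair is stretched in time. Second, every decay rate is attainable almost surely if $\liminf_{\epsilon\to0}\rho h(\epsilon)/\ln\ln(1/\epsilon)<1$, and the constant $1$ cannot be raised. With the longest round trip in place of $\rho$ and the entropy of both delays in place of $h$, the second result holds without time stamps and for a plant known only up to a compact set.
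\end{abstract}
\end{frontmatter}

\section{Introduction}

When a loop is closed over a network or a transport process, commands and measurements arrive late by amounts that change with time. Predictor feedback \cite{artstein,nihtila,krstic} handles this by computing the state at the moment the current command will arrive. The time remaining until that moment is the prediction horizon. It is determined by values of the delay that have not yet occurred.

Bhan, Krsti\'c and Shi \cite{bks} give an output-feedback predictor for time-varying input and measurement delays. They compute the horizon from the future delay profile, by numerical integration or by a neural operator trained on a compact family of delays, and their main theorem asserts stability for sufficiently small horizon error. Their work raises two questions. How small does the error have to be, whatever controller is used? And what can be done if the family is known but the future of the delay is not?

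Earlier work gives sufficient conditions. Predictors tolerate small delay perturbations \cite{kk,lps} and delays that vary slowly on average \cite{bmp}. Unknown delays can be compensated if they are constant \cite{md,bk}, if they change slowly or rarely \cite{gm}, or if the open-loop eigenvalues are zero \cite{zz}. The recent analysis \cite{jung} treats the delay estimation error as a disturbance. The necessary conditions in \cite{mm} concern linear time-invariant controllers. We know of no earlier result that relates the complexity of a delay family to what causal feedback can achieve.

In this work the controller guesses the horizon once per round trip. We identify the number $\I$ of digits, in base $e$, that it can expect to get right. Stabilization is then governed by a comparison of $\I$ with $\alpha\rho$, the number of digits the plant loses per round trip. Our contributions, all for noise-free controllable and observable plants, are the following.
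\begin{itemize}
\item \emph{An achievable rate for every delay family, and a converse.} Theorem~\ref{thm:main} attains the rate $\alpha-\I/\rho$, up to an additive loss per round trip. If $\alpha$ is an eigenvalue, Theorem~\ref{thm:converse} builds families, with prescribed integer entropy bounds, on which no causal controller does better.
\item \emph{The horizon accuracy that stabilization requires.} Theorem~\ref{thm:accuracy} shows, for every exponentially unstable plant, that the exponent of this accuracy is set by the rotation number of the round trip. This number can be smaller than both the mean and the maximal round trip.
\item \emph{A sharp $\ln\ln$ threshold for control without preview.} Below the threshold, every decay rate is attainable almost surely (Corollary~\ref{cor:loglog}). A version holds when the delays are never measured (Theorem~\ref{thm:blind}). It covers delays generated by any finite-dimensional Lipschitz system on a compact set, chaotic or not.
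\end{itemize}

Several tools are borrowed. The design is of act-and-wait type \cite{insperger}, and Section~\ref{sec:blind} uses falsification of candidates \cite{safonov}. Lemma~\ref{lem:guess} combines posterior sampling \cite{thompson}, its information-theoretic analysis \cite{rvr}, and the minimax reduction of \cite{bdkp}. Theorem~\ref{thm:converse} reduces the delayed plant to the scalar model behind the control capacity of Ranade and Sahai \cite{rs}, which is the closest earlier limit that we know. The integral $\I$ has the form of the classical test for zero logarithmic capacity \cite{carleson}. Theorem~\ref{thm:accuracy} iterates the energy argument that Kaufman used for projections \cite{kaufman}. Rotation numbers were used to classify time-varying delays in \cite{mor}.

\medskip\noindent\textbf{Notation:}
We write $|\cdot|$ and $|\cdot|_\infty$ for the Euclidean and maximum norms, $\dagger$ for the pseudoinverse, and $F^k$ for the $k$th iterate of a map. The letter $M$ denotes a positive constant that may change from line to line.

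\section{Output-feedback control design}\label{sec:design}

Consider
\begin{equation}\label{eq:plant}
\dot Z(t)=AZ(t)+BU(\phi_1(t)),\qquad Y(t)=CZ(\phi_2(t)),\qquad \phi_i(t)=t-D_i(t),
\end{equation}
for $t\ge0$, with $Z\in\mathbb R^n$, $U\in\mathbb R^m$ and bounded initial histories. The triple $(A,B,C)$ is controllable and observable. The largest real part of an eigenvalue of $A$ is $\alpha>0$, and the largest Jordan block with that real part has size $\nu+1$. The delays satisfy the conditions used in \cite{bks}.

\begin{assumption}\label{as:delay}
The pair $D=(D_1,D_2)$ is $C^1$ on $\mathbb R$, with $0<\underline D\le D_i\le\bar D$ and $\kappa^{-1}\le\phi_i'\le\kappa$.
\end{assumption}

A \emph{family} $\K$ is a nonempty set of pairs satisfying Assumption~\ref{as:delay} with common constants. The \emph{horizon} and the \emph{round-trip map} of a pair are
\[
\psi(t)=\phi_1^{-1}(t)-t,\qquad R=\phi_2^{-1}\circ\phi_1^{-1}.
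\]
A command issued at time $s$ reaches the plant at $s+\psi(s)$ and affects the measurement from time $R(s)$ on.

\begin{assumption}\label{as:info}
The controller knows the plant and $\K$. At time $t$ it receives $Y(t)$ and the time stamps $\phi_2(t)$ and $\phi_1(\phi_2(t))$.
\end{assumption}

These two stamps are already used by the observer of \cite{bks}. A \emph{controller} is any measurable causal map from these data and a random seed to a locally bounded input $U$. The pair $D$ is fixed before the seed is drawn. Since $\underline D>0$, the closed loop is well posed by the method of steps. Its growth rate is
\[
\Lambda=\limsup_{t\to\infty}t^{-1}\ln\bigl(|Z(t)|+|U(t)|\bigr).
\]

\begin{definition}[Rotation number]
For $\ell>-2\underline D$, let
\[
\rho_\ell(D)=\limsup_{k\to\infty}k^{-1}(R+\ell)^k(0),\qquad \rho_\ell(\K)=\sup_{D\in\K}\rho_\ell(D).
\]
\end{definition}

Orbits of $R+\ell$ interlace, so any starting point gives the same value. For constant delays, $\rho_\ell=D_1+D_2+\ell$. Call $D$ \emph{periodic} if its components have a common period. In that case $\rho_\ell$ is Poincar\'e's rotation number. It is then continuous in $\ell$, and $(R+\ell)^k(t)-t-k\rho_\ell$ is bounded uniformly in $t$ and $k$ \cite[Section 11.1]{kh}.

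Our commands are short bursts. A burst $u\in\mathbb R^{mn}$ sent at time $s$ takes $n$ successive constant values on equal parts of $[s,s+\eta)$. Its switching instants reach the plant at
\[
\theta(\psi,s)=(\theta^0,\dots,\theta^n),\qquad \theta^i=s+i\eta/n+\psi(s+i\eta/n).
\]
The burst adds $\Gamma(\theta)u$ to $Z(\theta^n)$, where
\[
\Gamma(\theta)=\Bigl[\,\int_{\theta^0}^{\theta^1}e^{A(\theta^n-t)}B\,dt\ \ \cdots\ \ \int_{\theta^{n-1}}^{\theta^n}e^{A(\theta^n-t)}B\,dt\,\Bigr].
\]
Define also $O_s:\mathbb R^n\to L^2(0,\eta)$ by $(O_sx)(t)=Ce^{A(\phi_2(s-t)-\phi_2(s))}x$.

\begin{lemma}\label{lem:inverse}
Fix $\kappa$ and a compact set of controllable and observable plants. For every sufficiently small $\eta>0$, $\Gamma(\theta(\psi,s))$ is onto and $O_s$ is one-to-one. Their pseudoinverses are bounded uniformly in the plant, in $s$, and in the delays.
\end{lemma}

The proof is in the appendix. Fix a guard time $\ell>0$ and take $\eta\le\ell/(\kappa^2+1)$ as in Lemma~\ref{lem:inverse}. Set
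\[
s_0=0,\qquad s_{k+1}=R(s_k)+\ell,\qquad t_k=\phi_2(s_k),\qquad \theta_k=\theta(\psi,s_k).
\]
The input is zero except for one burst at each $s_k$, $k\ge1$. The controller recognizes $R(s_k)$ as the time at which the second stamp equals $s_k$. Moreover, $R(s_k+\eta)\le s_{k+1}-\eta$. Hence by time $s_{k+1}$ the stamps have revealed $\theta_k$, and the last $\eta$ units of output are a free response. Round $k\ge1$ has three stages.
\begin{enumerate}
\item Recover the delayed state $Z_k:=Z(t_k)=O_{s_k}^\dagger Y(s_k-\cdot)$.
\item Guess the horizon $\hat\psi_k$ of some member of $\K$, and put $\hat\theta_k=\theta(\hat\psi_k,s_k)$.
\item Send the burst that cancels the predicted state,
\begin{equation}\label{eq:law}
u_k=-\Gamma(\hat\theta_k)^\dagger e^{A(\hat\theta_k^n-t_k)}Z_k .
\end{equation}
\end{enumerate}
Variation of constants gives
\[
Z_{k+1}=e^{A(t_{k+1}-\theta_k^n)}\Bigl[I-\Gamma(\theta_k)\Gamma(\hat\theta_k)^\dagger e^{A(\hat\theta_k^n-\theta_k^n)}\Bigr]e^{A(\theta_k^n-t_k)}Z_k .
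\]
The bracket vanishes when $\hat\theta_k=\theta_k$, and $\Gamma$ is a smooth function of the gaps $\theta^i-\theta^{i-1}$. Also $0\le t_{k+1}-\theta_k^n\le\kappa\ell$ and $0\le\theta_k^n-t_k\le2\bar D+\kappa\ell$. Therefore, whenever $|\hat\theta_k-\theta_k|_\infty\le\Delta$,
\begin{equation}\label{eq:round}
|Z_{k+1}|\le M(1+\bar D)^\nu e^{\alpha(t_{k+1}-t_k)}\,|\hat\theta_k-\theta_k|_\infty\,|Z_k| ,
\end{equation}
where $M$ depends only on the plant, $\kappa$, $\ell$ and $\Delta$. Rounds have bounded length, and within round $k$ both $Z$ and $U$ are bounded by a fixed multiple of $|Z_k|$. Thus $\Lambda\le\limsup_ks_k^{-1}\ln|Z_k|$. It remains to choose the guesses.

\section{A guessing scheme for the prediction horizon}

\begin{definition}[Horizon entropy]\label{def:entropy}
Let $N(T,\epsilon)$ be the least integer such that, for every $t\ge0$, the horizons of $\K$ restricted to $[t,t+T]$ can be covered by $N(T,\epsilon)$ sets of sup-norm diameter at most $\epsilon$. Put
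\begin{equation}\label{eq:I}
h(\epsilon)=\limsup_{T\to\infty}\frac{\ln N(T,\epsilon)}{T},\qquad
\I(\rho)=\int_0^1e^{-\rho h(\epsilon)}\,\frac{d\epsilon}{\epsilon}.
\end{equation}
\end{definition}

The horizons are uniformly bounded and Lipschitz, so $h(\epsilon)$ is finite. In time $\rho$, about $e^{\rho h(\epsilon)}$ continuations become distinguishable at resolution $\epsilon$. The integrand in \eqref{eq:I} is the chance of picking the right one. The next lemma realizes the sum of these chances over all resolutions with a single guess per round, and for every member of the family.

Let $\Omega$ be a finite set of \emph{records} $\omega=(s_1,\theta_1,\dots,s_K,\theta_K)$, whose length $K=K(\omega)$ may vary. The $k$th \emph{history} of $\omega$ is $(s_1,\theta_1,\dots,\theta_{k-1},s_k)$. A \emph{rule} assigns to each history a record $\hat\omega\in\Omega$ with that history. Given $r_1>\dots>r_J>0$, its $k$th \emph{score} is
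\[
g_k=\#\{j:|\theta_k(\hat\omega)-\theta_k(\omega)|_\infty\le r_j\}.
\]

\begin{lemma}\label{lem:guess}
For each $j\le J$, let $L_j:\Omega\to\{1,\dots,N_j\}$ be a labeling. Suppose that two records with the same label $L_j$ and the same $k$th history have entries $\theta_k$ within $r_j$ of each other. Then, for any $\beta_1,\dots,\beta_J\ge0$, there is a probability distribution on rules such that
\begin{equation}\label{eq:score}
\E\sum_{k\le K(\omega)}g_k\ \ge\ \sum_{j\le J}e^{-\beta_j}\bigl[(1+\beta_j)K(\omega)-\ln N_j\bigr]\qquad\text{for every }\omega\in\Omega .
\end{equation}
\end{lemma}

\begin{proof}
There are finitely many rules and records. By von Neumann's minimax theorem, it suffices to find, for each probability distribution on $\Omega$, a randomized rule that satisfies \eqref{eq:score} on average. At each history, draw $\hat\omega$ afresh from the conditional distribution of the record.

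Fix $j$ and a $k$th history $H$ of positive probability. Let $P$ be the law of $\theta_k$ given $H$. Let $P_l$ be its law given $H$ and $L_j=l$, and let $S_l$ be the support of $P_l$. By Jensen's inequality, the relative entropy of $P_l$ with respect to $P$ is at least $-\ln P(S_l)$. Averaging over $l$, the mutual information $\iota_k(H)$ between $L_j$ and $\theta_k$ given $H$ satisfies
\[
\iota_k(H)\ge\E[-\ln P(S_{L_j})\mid H].
\]
The guess is within $r_j$ of $\theta_k$ whenever it falls in $S_{L_j}$. Given $H$, this has probability
\[
\E[P(S_{L_j})\mid H]\ \ge\ e^{-\iota_k(H)}\ \ge\ e^{-\beta_j}\bigl(1+\beta_j-\iota_k(H)\bigr),
\]
by convexity of the exponential. Pad the records with blanks to a common length. The chain rule for mutual information then gives $\E\sum_{k\le K}\iota_k\le\ln N_j$. Summing over $k$ and $j$ completes the proof.
\end{proof}

\section{Almost sure stability of the closed loop and its limits}

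We now state the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:delay} and \ref{as:info} hold, and let any two horizons of $\K$ differ by at most $\Delta$. Fix $\ell>0$ and put $\rho=\rho_\ell(\K)$. There is a constant $c$, depending only on the plant, $\kappa$, $\ell$ and $\Delta$, with the following property. For every finite $Q\le\I(\rho)$, there is a controller, linear in $Y$, such that for every $D\in\K$ and every initial condition
\begin{equation}\label{eq:main}
\Lambda\ \le\ \alpha-\frac{Q-c-\nu\ln(1+\bar D)}{\rho}\qquad\text{almost surely.}
\end{equation}
\end{theorem}

One may always take $\Delta=\bar D$. For the converse, say that a family \emph{forces the rate} $r$ if, for every controller, some member of the family and some initial condition give $\limsup_{t\to\infty}t^{-1}\ln|Z(t)|\ge r$ almost surely. The controller may be nonlinear, time varying and randomized, and $C=I$ is allowed. In the next two theorems, $\hat D$ is a nominal pair satisfying Assumption~\ref{as:delay}, with maps $\hat\phi_i$, $\hat\psi$ and $\hat R$, and $0<\ell\le\underline D$.

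\begin{theorem}\label{thm:converse}
Suppose that $\alpha$ is an eigenvalue of $A$ and that $\hat D$ is periodic. Let $\Delta>0$ and $\rho_-=\rho_{-\ell}(\hat D)$. For every nonincreasing $b:(0,1]\to\{0,1,\dots,\infty\}$ there is a family $\K$, with slope constant $2\kappa$, such that
\[
D_2=\hat D_2,\qquad 0\le\psi-\hat\psi\le\Delta,\qquad \rho_-h(\epsilon)\le b(\epsilon)\ln2 ,
\]
and which forces the rate
\begin{equation}\label{eq:converse}
\alpha-\frac1{\rho_-}\Bigl(\int_0^12^{-b(\epsilon)}\frac{d\epsilon}{\epsilon}+c\Bigr)\ \ge\ \alpha-\frac{\I(\rho_-)+c}{\rho_-}.
\end{equation}
The constant $c$ depends only on $\alpha$, $\kappa$, $\ell$ and $\Delta$.
\end{theorem}

If $\Delta\le\ell/\kappa$, this family has $\rho_\ell(\K)\le\rho_{2\ell}(\hat D)$. So \eqref{eq:main} and \eqref{eq:converse} differ only in the additive terms and in the guard time. The guard time is arbitrary, although the constants grow as it shrinks. The converse is a worst-case statement over families with a given entropy bound. We do not claim that every such family is equally hard.

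The next theorem treats the case in which an approximate horizon is the only advance information about the input delay. For $0<\epsilon\le1$, let $\K_\epsilon$ consist of all pairs that satisfy Assumption~\ref{as:delay} with constants $(\underline D/2,\bar D+1,2\kappa)$ and have $D_2=\hat D_2$ and $\sup|\psi-\hat\psi|\le\epsilon$. Let $\epsilon^\ast$ be the supremum of those $\epsilon$ for which one controller gives $\Lambda<0$ almost surely, for all $D\in\K_\epsilon$ and all initial conditions.

\begin{theorem}\label{thm:accuracy}
Let the dominant eigenvalues of $A$ be real or complex, and let $\hat D$ be periodic or not. There is a constant $c$, depending only on the plant, $\kappa$ and $\ell$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\ln(1/\epsilon)>\alpha\rho_\ell(\hat D)+\nu\ln(1+\bar D)+c$, a deterministic controller gives $\Lambda<0$ for all $D\in\K_\epsilon$.
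\item[(b)] If $\ln(1/\epsilon)<\alpha\rho_{-\ell}(\hat D)-c$, then $\K_\epsilon$ forces a positive rate.
\end{enumerate}
In particular, if $\hat D$ is periodic and the nominal pair is $L\hat D(\cdot/L)$, then
\begin{equation}\label{eq:limit}
\lim_{L\to\infty}L^{-1}\ln(1/\epsilon^\ast)=\alpha\rho_0(\hat D).
\end{equation}
\end{theorem}

At the other extreme, $\I$ is infinite, and no accurate approximation is needed in advance. Put
\[
\gamma(\K)=\liminf_{\epsilon\to0}\frac{h(\epsilon)}{\ln\ln(1/\epsilon)} .
\]

\begin{corollary}\label{cor:loglog}
(a) Suppose $\gamma(\K)\rho_\ell(\K)<1$ for some $\ell>0$, as is the case when $h$ is bounded. Then for every $r>0$, some controller gives $\Lambda\le-r$ almost surely, for every $D\in\K$.

(b) If $\alpha$ is an eigenvalue, then for every $\delta>0$ some family with $\gamma(\K)\rho_1(\K)\le1+\delta$ forces a positive rate.

(c) If $\alpha$ is an eigenvalue, some family with bounded $h$ forces a positive rate on all deterministic controllers.
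\end{corollary}

Thus the constant in (a) cannot be raised, and the randomization cannot be removed.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We apply Lemma~\ref{lem:guess} on successive time windows and insert the scores into \eqref{eq:round}.

\step{Step 1: Parameters.}
Let $\beta_j=\rho h(e^{-j})$. Since $h$ is nonincreasing, $\sum_{j\ge1}e^{-\beta_j}\ge\I(\rho)-1$. Choose $J\ge1$ with $S:=\sum_{j=1}^Je^{-\beta_j}\ge Q-2$, and put $S'=\sum_{j=1}^J\beta_je^{-\beta_j}$. Then choose $T$ so large that $N_j:=N(T+\eta,e^{-j})$ satisfies
\[
\sum_{j\le J}e^{-\beta_j}\ln N_j\le(S'+1)T/\rho .
\]

\step{Step 2: The guesses.}
Epoch $i$ consists of the rounds with $s_k\in[iT,(i+1)T)$. The record of $D$ in this epoch lists their values $(s_k,\theta_k)$, rounded down to multiples of $e^{-J}$. It depends on $D$ alone, and not on the guesses. As $D$ ranges over $\K$, finitely many records occur. For each record choose one member of $\K$ that produces it, and call this member its representative.

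Cover the horizons on $[iT,(i+1)T+\eta]$ by $N_j$ sets of diameter at most $e^{-j}$. Let $L_j$ label a record by one of these sets that contains its representative's horizon. The map $s\mapsto\theta(\psi,s)$ is $\kappa$-Lipschitz, so the hypothesis of Lemma~\ref{lem:guess} holds with $r_j=(\kappa+2)e^{-j}$.

In each epoch, the controller independently draws a rule from the distribution in the lemma. At time $s_k$ it knows the current history. It takes for $\hat\psi_k$ the horizon of the representative of $\hat\omega$. Undoing the rounding costs at most $(\kappa+2)e^{-J}$, so
\begin{equation}\label{eq:digits}
|\hat\theta_k-\theta_k|_\infty\le\max\{\Delta,2\kappa+4\}\,e^{-g_k}.
\end{equation}

\step{Step 3: The rate.}
Fix $D\in\K$. The total scores of the epochs are independent and uniformly bounded. By \eqref{eq:score} and the strong law of large numbers, almost surely
\[
\sum_{i<k}g_i\ge(S+S')k-(S'+1)s_k/\rho-o(k).
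\]
Combining this with \eqref{eq:round}, \eqref{eq:digits} and $t_k=s_k+O(1)$ gives
\[
\ln|Z_k|\le\alpha s_k-(S+S'-c_1)k+(S'+1)s_k/\rho+o(k),\qquad c_1=\ln M+\nu\ln(1+\bar D).
\]
The definition of $\rho$ gives $k\ge s_k/\rho-o(k)$, and clearly $s_k\ge k\ell$. If $S\ge c_1$, it follows that $\Lambda\le\alpha-(S-1-c_1)/\rho$. This implies \eqref{eq:main} with $c=3+\ln M$. If $S<c_1$, the right side of \eqref{eq:main} exceeds $\alpha$, and $U=0$ suffices.
\end{proof}

Both lower bounds use the following standard fact. Suppose $W_k$ is $\F_k$-measurable, and its law given $\F_{k-1}$ is stochastically dominated by a fixed integrable variable $W$. Then almost surely
\begin{equation}\label{eq:slln}
\limsup_kk^{-1}\sum_{i\le k}W_i\le\E W,\qquad \limsup_kW_k/k\le0 .
\end{equation}
Indeed, quantile coupling places the $W_k$ below independent copies of $W$.

\begin{proof}[Proof of Theorem~\ref{thm:converse}]
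We perturb the arrival times by a fresh random amount slightly more often than once per round trip.

\step{Step 1: What the controller knows.}
This step applies to any nominal pair and any eigenvalue $\lambda$ with real part $\alpha$. Let $l^\top A=\lambda l^\top$ with $l\ne0$, and put $z=l^\top Z$. Fix an initial condition with $z(0)\ne0$ and zero input history. Define
\[
p_1=\hat\phi_1(0),\qquad p_{k+1}=\hat R(p_k)-\ell,\qquad a_k=\hat\phi_1^{-1}(p_k),\qquad \sigma=\ell/\kappa .
\]
Then $a_1=0$ and $\limsup_k a_k/k=\rho_{-\ell}(\hat D)$. Since $\ell\le\underline D$, we have $a_k+\sigma\le\hat\phi_1^{-1}(p_k+\ell)\le a_{k+1}$.

We take $\phi_2=\hat\phi_2$ and $\phi_1^{-1}=\chi\circ\hat\phi_1^{-1}$. Here $\chi$ is smooth, $\chi(t)\ge t$, $\chi(t)=t$ for $t\le0$, and $1/2\le\chi'\le2$. It will be built from independent variables generating a filtration $(\F_k)$, so that its restriction to $(-\infty,a_k]$ is $\F_{k-1}$-measurable. Put
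\[
X(t)=e^{-\lambda(\chi(t)-t)},\qquad q(t)=e^{-\lambda\chi(t)}z(\chi(t)),\qquad \tilde u(t)=l^\top BU(\hat\phi_1(t)).
\]
Differentiation gives an equation that is linear in $X$:
\begin{equation}\label{eq:q}
q'=\tilde u\,\mathcal LX,\qquad \mathcal LX:=e^{-\lambda t}(X-X'/\lambda),\qquad q(0)=z(0).
\end{equation}

Fix the seed. The restriction of $\phi_1$ to $(-\infty,a_k]$ is $\F_{k-1}$-measurable. By the method of steps, so are the controller's data and commands up to time $\hat\phi_2^{-1}(a_k)=p_{k+1}+\ell$. Also $p_1+\ell\le0$. Hence
\begin{equation}\label{eq:causal}
\tilde u\text{ on }[0,a_{k+1}+\sigma]\text{ is }\F_{k-1}\text{-measurable},\qquad \tilde u=0\text{ on }[0,\sigma).
\end{equation}

Suppose that, for every seed and some times $a_k'=a_k+O(1)$, we show
\begin{equation}\label{eq:goal}
\liminf_kk^{-1}\ln|q(a_k')|\ge-G\qquad\text{for almost every }\chi .
\end{equation}
Since $|z(\chi(t))|=e^{\alpha\chi(t)}|q(t)|$, the state then grows at rate at least $\alpha-G/\rho_{-\ell}(\hat D)$. By Fubini's theorem, some fixed $\chi$ has this property for almost every seed. So that rate is forced.

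\step{Step 2: The family.}
Now let $\lambda=\alpha$, with $l$ real. Define $d_0=0$ and $d_j=\min\{b(e^{-j}),d_{j-1}+1\}$. Let $\mathcal J$ be the set of $j$ with $d_j=d_{j-1}+1$. Every $j$ with $d_j<b(e^{-j})$ lies in $\mathcal J$, and on $\mathcal J$ the $d_j$ are distinct positive integers. Therefore
\begin{equation}\label{eq:sum}
\sum_{j\ge1}2^{-d_j}\le1+\int_0^12^{-b(\epsilon)}\frac{d\epsilon}{\epsilon}.
\end{equation}
Let $\xi_{k,j}\in\{0,1\}$ be independent fair bits, and set
\[
x_0=1,\qquad x_k=1-\vartheta\sum_{j\in\mathcal J}\xi_{k,j}e^{-j},\qquad \F_k=\sigma(x_1,\dots,x_k).
\]
Take a partition of unity $(\pi_k)_{k\ge0}$ that passes from $\pi_{k-1}=1$ to $\pi_k=1$ on $[a_k,a_k+\sigma]$, always by the same smooth profile. Let $X=\sum_kx_k\pi_k$, that is, $\chi(t)=t-\alpha^{-1}\ln X(t)$. Choose $\vartheta\in(0,1/2]$, depending only on $\alpha$, $\sigma$ and $\Delta$, so that $1/2\le\chi'\le2$ and $2\vartheta/\alpha\le\min\{\Delta,1/e\}$. Let $\K$ be the set of all resulting pairs. Then $0\le\psi-\hat\psi\le\Delta$.

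Let $e^{-j-1}<\epsilon\le e^{-j}$. Fixing the $d_j$ bits of each $x_k$ with index at most $j$ determines $\psi$ to within $2\vartheta e^{-j}/\alpha\le\epsilon$. By periodicity, any window of length $T$ involves at most $T/\rho_-+O(1)$ of the $x_k$. Hence $\rho_-h(\epsilon)\le d_j\ln2\le b(\epsilon)\ln2$.

\step{Step 3: The gain per round trip.}
We may assume that the right side of \eqref{eq:sum} is finite. Put
\[
v_k=\int_0^\infty\tilde u\,\mathcal L\pi_k\,dt,\qquad v_k^\circ=\int_0^{a_{k+1}}\tilde u\,\mathcal L\pi_k\,dt .
\]
By \eqref{eq:causal}, $v_0=0$, and for $k\ge1$ both numbers are $\F_{k-1}$-measurable. With $P_0=z(0)$, equation \eqref{eq:q} yields
\begin{equation}\label{eq:P}
q(a_{k+1})=P_{k-1}+x_kv_k^\circ,\qquad\text{where}\quad P_k=P_{k-1}+x_kv_k .
\end{equation}
For $0<x\le1$ and $v\ne0$, considering separately $|v|\le1/2$ and $|v|>1/2$ shows that
\begin{equation}\label{eq:affine}
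|1+xv|\ge\tfrac12\min\{1,|x+1/v|\}.
\end{equation}
Two values of $x_k$ that differ in a bit of index at most $j$ are at least $(1-\frac1{e-1})\vartheta e^{-j}>\frac25\vartheta e^{-j}$ apart. Hence, for every real $v$ and every $j\ge1$,
\[
\PP\bigl(|1+x_kv|\le\vartheta e^{-j}/10\bigr)\le2^{-d_j}.
\]
In particular, $P_k\ne0$ almost surely. Let $W\ge0$ be integer valued with $\PP(W\ge j)=2^{-d_j}$. Given $\F_{k-1}$, both $\ln|P_{k-1}/P_k|$ and $\ln|P_{k-1}/q(a_{k+1})|$ are stochastically dominated by $W+1+\ln(10/\vartheta)$. Apply the first part of \eqref{eq:slln} to the former and the second part to the latter. This gives \eqref{eq:goal} with $G=\sum_{j\ge1}2^{-d_j}+1+\ln(10/\vartheta)$, and \eqref{eq:sum} completes the proof.
\end{proof}

For complex $\lambda$, the values of $X$ lie on a spiral, so the linear interpolation in Step~2 is not available. The controller's waveform then enters through a nonlinear function of the unknown perturbation. The next proof controls the concentration of the state whatever that function is.

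\begin{proof}[Proof of Theorem~\ref{thm:accuracy}]
Part (a) follows from \eqref{eq:round}, and part (b) from an energy estimate.

\step{Step 1: Sufficiency.}
Take $c$ so large that the hypothesis of (a) implies $\epsilon\le\ell/(2\kappa)$. Run the design of Section~\ref{sec:design} with guard time $\ell/2$ and $\hat\psi_k=\hat\psi$. Since $R\le\hat R+\ell/2$, we have $\limsup_ks_k/k\le\rho_\ell(\hat D)$. By \eqref{eq:round},
\[
\limsup_kk^{-1}\ln|Z_k|\le\alpha\rho_\ell(\hat D)+\nu\ln(1+\bar D)+\ln M-\ln(1/\epsilon).
\]
The right side is negative if $c\ge\ln M$, which proves (a).

\step{Step 2: A recursion.}
We use Step~1 of the preceding proof. Let $e_k$, $k\ge1$, be independent and uniform on $[0,\vartheta\epsilon]$, and put $\F_k=\sigma(e_1,\dots,e_k)$ and $x_k=e^{-\lambda e_k}$. Let $\pi_k$ rise from $0$ to $1$ on $[a_k,a_k+\sigma/2]$, stay equal to $1$, and fall to $0$ on $[a_{k+1}+\sigma/2,a_{k+1}+\sigma]$, with fixed smooth profiles. Set $\chi(t)=t+\sum_ke_k\pi_k(t)$. Choose $\vartheta$, depending only on $\lambda$ and $\sigma$, so that $1/2\le\chi'\le2$, $\vartheta\le1/2$ and $|\lambda|\vartheta\le1/4$. Then the resulting pairs lie in $\K_\epsilon$, and
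\[
\tfrac12\le|x_k|\le1,\qquad |e^{\lambda a}-e^{\lambda a'}|\ge\tfrac12|\lambda||a-a'|\quad\text{for }a,a'\in[0,\vartheta\epsilon].
\]

Let $w_k=q(a_k+\sigma/2)/x_k$, so that $w_1=z(0)e^{\lambda e_1}$. On $[a_k+\sigma/2,a_{k+1}+\sigma/2]$, the function $X/x_k$ depends only on $e_{k-1}$ and $e_{k+1}$ (with $e_0=0$). By \eqref{eq:q} and \eqref{eq:causal},
\[
w_{k+1}=x_k\bigl(w_k+f_k(e_{k+1})\bigr)e^{\lambda e_{k+1}}
\]
for some $\F_{k-1}$-measurable function $f_k$. Comparing two values $a\ne a'$ of $e_{k+1}$ gives
\begin{equation}\label{eq:diff}
w_{k+1}(a)-w_{k+1}(a')=x_k\,(e^{\lambda a}-e^{\lambda a'})\,\bigl(w_k-y_k(a,a')\bigr),
\end{equation}
where the function $y_k$ is also $\F_{k-1}$-measurable.

\step{Step 3: An energy estimate.}
For a finite measure $\mu$ on $\mathbb C$, with $\mathbb B(w,r)$ the closed disc, let
\[
\mathcal U\mu(w)=\int|w-y|^{-1/2}d\mu(y)=\frac12\int_0^\infty\mu(\mathbb B(w,r))\,r^{-3/2}dr .
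\]
For two such measures, put $\mathcal M(w)=\sup_{r>0}\tilde\mu(\mathbb B(w,r))/\mu(\mathbb B(w,r))$. Then $\mathcal U\tilde\mu\le\mathcal M\,\mathcal U\mu$ on the support of $\mu$. The Besicovitch maximal inequality \cite[Theorem 2.19]{mattila} states that, with an absolute constant $M$,
\begin{equation}\label{eq:maximal}
\mu\{\mathcal M>t\}\le M\tilde\mu(\mathbb C)/t\qquad(t>0).
\end{equation}

Let $\mu_k$ be the law of $w_k$ given $\F_{k-1}$, and put $V_k=\mathcal U\mu_k(w_k)$. Then $V_1$ is finite. Weight the uniform law of $(a,a')$ by $|e^{\lambda a}-e^{\lambda a'}|^{-1/2}$, and let $\tilde\mu_k$ be its image under $y_k$. This measure is $\F_{k-1}$-measurable and has mass at most $M\epsilon^{-1/2}$. By \eqref{eq:diff} and \eqref{eq:maximal},
\[
\E[V_{k+1}\mid\F_k]=|x_k|^{-1/2}\,\mathcal U\tilde\mu_k(w_k)\le\epsilon^{-1/2}\zeta_kV_k,
\]
where $\zeta_k$ is $\F_k$-measurable and $\PP(\zeta_k>t\mid\F_{k-1})\le M/t$. In particular, every $V_k$ is almost surely finite. By Markov's inequality, the ratio $V_{k+1}/\E[V_{k+1}\mid\F_k]$ has the same kind of tail given $\F_k$. Applying \eqref{eq:slln} to the logarithms of both factors gives
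\[
\limsup_kk^{-1}\ln V_k\le\tfrac12\ln(1/\epsilon)+M\qquad\text{almost surely.}
\]
Finally, apply \eqref{eq:maximal} with $\tilde\mu$ the unit mass at $0$. By the Borel--Cantelli lemma, $|w_k|^{-1/2}\le k^2V_k$ for all large $k$. So \eqref{eq:goal} holds with $G=\ln(1/\epsilon)+2M$, which proves (b).

\step{Step 4: The limit.}
Stretching $\hat D$ by $L$ leaves $\kappa$, and hence $c$, unchanged. It multiplies $\bar D$ by $L$ and turns $\rho_{\pm\ell}$ into $L\rho_{\pm\ell/L}(\hat D)$. Continuity of the rotation number now gives \eqref{eq:limit}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loglog}]
(a) For every $\epsilon$, we have $\I(\rho)\ge e^{-\rho h(\epsilon)}\ln(1/\epsilon)$. If $\gamma\rho<1$, the right side is unbounded, so $Q$ in Theorem~\ref{thm:main} is arbitrary.

(b) Apply Theorem~\ref{thm:converse} with $\hat D_1=\hat D_2=L/2$, $\kappa=\ell=\Delta=1$, and
\[
b(\epsilon)=\bigl\lfloor(1+\delta/2)\log_2(1+\ln(1/\epsilon))\bigr\rfloor .
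\]
The integral in \eqref{eq:converse} is at most $4/\delta$, and $\rho_-=L-1$. Moreover $\gamma\le(1+\delta/2)/(L-1)$ and $R(t)-t\le L+1$. Every sufficiently large $L$ works.

(c) Use the same nominal pair and interpolation, with $x_k\in\{1,1-\vartheta/2,1-\vartheta\}$. Then $h\le(\ln3)/(L-1)$. By \eqref{eq:affine}, for each $v$ at most one of these three values has $|1+xv|<\vartheta/8$. Against a deterministic controller, we can therefore choose $x_k$ recursively so that both quantities in \eqref{eq:P} have modulus at least $\vartheta|P_{k-1}|/8$. The growth rate is at least $\alpha-\ln(8/\vartheta)/(L-1)$, which is positive for large $L$.
\end{proof}

\section{Stabilization without time stamps}\label{sec:blind}

We now drop Assumption~\ref{as:info}. Define $\tilde N$, $\tilde h$ and $\tilde\gamma$ in the same way as $N$, $h$ and $\gamma$, but covering the pairs $(\psi,D_2)$. Let $\bar R=\sup_{D\in\K}\sup_t(R(t)-t)$ be the longest round trip.

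\begin{theorem}\label{thm:blind}
Let $\mathcal P$ be a compact set of controllable and observable plants of fixed dimensions, and let $\K$ be a family with $\tilde\gamma\bar R<1$. For every $r>0$ there is a randomized controller that reads only $Y$ and gives $\Lambda\le-r$ almost surely, for every plant in $\mathcal P$, every $D\in\K$ and every initial condition.
\end{theorem}

The families in Corollary~\ref{cor:loglog}(b) have $\tilde\gamma=\gamma$ and $\bar R\le L+1$, so the constant $1$ cannot be raised here either.

\begin{proof}
The controller samples from a list of models and discards those that predict the output badly.

\step{Step 1: Models.}
Choose $\eta$ as in Lemma~\ref{lem:inverse}, and so small that $\tau=\bar R+2\eta$ satisfies $\tilde\gamma\tau<1$. Bursts are now sent at $s_k=k\tau$, $k\ge1$. Since $R(s_{k-1}+\eta)\le s_k-\eta$, the segment $y_k=Y(s_k-\cdot)\in L^2(0,\eta)$ is a free response. By Lemma~\ref{lem:inverse}, $\|y_k\|$ is comparable to $|Z(\phi_2(s_k))|$. Suppose for now that $y_k\ne0$.

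If the burst $\|y_k\|u$ is sent, a model $\mathsf m\in\mathcal P\times\K$ predicts $y_{k+1}=\|y_k\|F_{\mathsf m}(u)$, where
\[
F_{\mathsf m}(u)=O_{s_{k+1}}e^{A(\phi_2(s_{k+1})-\theta_k^n)}\Bigl[e^{A(\theta_k^n-\phi_2(s_k))}O_{s_k}^\dagger\frac{y_k}{\|y_k\|}+\Gamma(\theta_k)u\Bigr]
\]
is computed from the plant and delays of $\mathsf m$. The map $F_\ast$ of the true model is exact. Let $u_{\mathsf m}$ be the least-norm zero of the bracket. By Lemma~\ref{lem:inverse}, $|u_{\mathsf m}|_\infty\le M_0$. The same lemma shows that the coefficients of the affine map $F_{\mathsf m}$ are uniformly bounded. They are also uniformly Lipschitz in the plant and in $(\psi,D_2)$, with the sup norm on $[s_k-\eta,s_{k+1}]$.

\step{Step 2: The controller.}
Let $\delta$ be small and $\epsilon=\delta^4$. The constants below do not depend on $\delta$. Group the rounds into epochs of $K$ rounds. Each epoch starts with a finite list of models that is $\epsilon$-dense in $\mathcal P\times\K$ on the epoch's time window. Its size is at most $M_\epsilon\tilde N(K\tau+\eta,\epsilon)$, where $M_\epsilon$ is the size of an $\epsilon$-net of $\mathcal P$. For large $K$ this is at most $(2e^{\tau\tilde h(\epsilon)})^K$.

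In each round, draw $\hat{\mathsf m}$ uniformly from the list and $\zeta$ uniformly from $[-1,1]^{mn}$. Use $u=u_{\hat{\mathsf m}}+\delta\zeta$. Then delete every model with $\|F_{\mathsf m}(u)-F_\ast(u)\|>\delta^3$; the value $F_\ast(u)$ has been measured. A model within $\epsilon$ of the truth has error at most $M\delta^4\le\delta^3$, so the list never becomes empty.

\step{Step 3: Accurate draws are frequent.}
Call $\mathsf m$ \emph{accurate} in the current round if $\|F_{\mathsf m}(u)-F_\ast(u)\|\le\delta$ whenever $|u|_\infty\le M_0$. Always $\|y_{k+1}\|\le M\|y_k\|$. If $\hat{\mathsf m}$ is accurate, then $\|y_{k+1}\|\le M\delta\|y_k\|$. If ever $y_k=0$, the plant is at rest. We then keep $U=0$, delete nothing, and count every model as accurate.

Fix $\hat{\mathsf m}$, and suppose that an inaccurate model $\mathsf m$ survives for some $\zeta$. On the cube $|u|_\infty\le M_0+1$, the affine map $F_{\mathsf m}-F_\ast$ then has norm above $\delta$ at one point and below $\delta/2$ at another. So some column of its linear part has norm at least $\delta/M$. With the other coordinates of $\zeta$ fixed, survival confines the corresponding coordinate to an interval of length $2M\delta$. Hence an inaccurate model survives with probability at most $M\delta$.

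Let $p_k$ be the fraction of accurate models in the list. Given the past, the expected surviving fraction is at most $p_k+M\delta$. Let $\bar p$ be the expected average of $p_k$ over an epoch, given all earlier epochs. At least one model survives the epoch, so Jensen's inequality gives
\[
-K\ln\bigl(2e^{\tau\tilde h(\epsilon)}\bigr)\le K\ln(\bar p+M\delta).
\]
By the strong law for bounded martingale differences, the long-run fraction of accurate draws is almost surely at least $\frac12e^{-\tau\tilde h(\epsilon)}-M\delta$. Consequently
\[
\tau\Lambda\le\ln M+M\delta\ln(1/\delta)-\tfrac18e^{-\tau\tilde h(\epsilon)}\ln(1/\epsilon).
\]
Since $\tilde\gamma\tau<1$, the right side tends to $-\infty$ along a sequence $\epsilon\to0$.
\end{proof}

\section{Examples}

Throughout this section, Assumption~\ref{as:delay} is taken to hold with common constants.

\textit{Parametric and chaotic delays:}
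The training class of \cite{bks} consists of the delays $c_1+c_2/(1+t)+c_3\sin(\omega t+\varphi)$, $t\ge0$, with bounded parameters. On a window of length $T$, such a delay depends on five bounded numbers with Lipschitz constant $O(1+T)$, once the phase is referred to the start of the window. A change in $D_1$ changes $\psi$ by at most $\kappa$ times as much. So $\tilde N$ is polynomial in $T$, and $\tilde h=0$.

Next, let both delays be Lipschitz functions of a solution of $\dot\xi=f(\xi)$ in a compact invariant subset of $\mathbb R^d$, where $f$ has Lipschitz constant $L_f$. Gr\"onwall's inequality gives $\tilde N\le(Me^{L_fT}/\epsilon)^d$, so $\tilde h\le dL_f$. In both cases Theorem~\ref{thm:blind} gives every decay rate from the output alone, however long the delays are.

\textit{Unpredictable bits and accuracy:}
Suppose that the horizons generate at most $b_0$ bits per round trip down to resolution $\epsilon_0$, and are arbitrary below it. Then $\I\ge2^{-b_0}\ln(1/\epsilon_0)$. If $\alpha$ is an eigenvalue and $b_0$ is an integer, Theorems~\ref{thm:main} and \ref{thm:converse} place the worst-case threshold at
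\[
2^{-b_0}\ln(1/\epsilon_0)=\alpha\rho ,
\]
up to their additive terms and guard times. Each unpredictable bit per round trip therefore doubles the number of digits to which the family must be modeled.

\textit{Phase between the two delays:}
Let $v(t)=\frac L8(1-\cos(2\pi t/L))$, fix $\varphi\in[0,1)$, and define
\[
\hat\phi_1^{-1}(t)=t+L/2+v(t),\qquad \hat\phi_2^{-1}(t)=t+L/2+v(t-L/2-\varphi L).
\]
Then $\hat R(t)-t=L+v(t)+v(t+v(t)-\varphi L)$. For $\varphi=0$ we have $\hat R(0)=L$, so $\rho_0=L$, which is the \emph{shortest} round trip. For the plant in the numerical example of \cite{bks}, $\alpha=1+\sqrt2$, and \eqref{eq:limit} gives $\epsilon^\ast=e^{-(1+\sqrt2+o(1))L}$. For $\varphi\ne0$ the two terms in $v$ never vanish together, so $\rho_0/L>1$. A mere time shift of the measurement delay thus makes the tolerable horizon error exponentially smaller in $L$.

\section{Conclusion}

We bounded the almost sure rate attainable without preview by the entropy of the horizons and the rotation number of the round trip. For a real dominant eigenvalue, periodic nominal delays and integer entropy profiles, we proved a worst-case converse of the same form. We also found the exponent of the required horizon accuracy for all exponentially unstable controllable and observable plants, and a sharp $\ln\ln$ threshold for arbitrary decay rates. The results concern noise-free plants and almost sure rates. They give no bounds on moments or transients, and the lists used by the controllers can be very large. The case of equality in the $\ln\ln$ threshold remains open, as does the analogue of Theorem~\ref{thm:converse} for complex dominant eigenvalues.

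\appendix
\section{Proof of Lemma~\ref{lem:inverse}}

\begin{proof}
The matrix $\Gamma(\theta)$ depends continuously on the plant and on the gaps $\theta^i-\theta^{i-1}\in[\eta/(n\kappa),\kappa\eta/n]$. These range over a compact set, so it suffices to prove full row rank at each point of that set.

Suppose $\xi^\top\Gamma(\theta)=0$, and let $f$ be a component of $\xi^\top e^{A(\theta^n-t)}B$. The integral of $f$ over each gap vanishes. So $f$ has $n$ distinct zeros in $[\theta^0,\theta^n]$, an interval of length at most $\kappa\eta$. By Rolle's theorem, $f^{(i)}$ has a zero there for each $i<n$. If $\kappa\eta\le1$, it follows that
\[
\max_{i<n}\|f^{(i)}\|_\infty\le\kappa\eta\,\|f^{(n)}\|_\infty
\]
on this interval. The Cayley--Hamilton theorem gives $\|f^{(n)}\|_\infty\le M\max_{i<n}\|f^{(i)}\|_\infty$, with $M$ uniform over the plants. Hence $f=0$ once $M\kappa\eta<1$, and controllability gives $\xi=0$.

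For $O_s$, a change of variables gives
\[
\|O_sx\|^2\ge\kappa^{-1}\int_0^{\eta/\kappa}|Ce^{-At}x|^2dt .
\]
By observability and compactness, the right side is at least a fixed positive multiple of $|x|^2$.
\end{proof}

\end{document}
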